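# Thin corridors do not bring a class close to uniform convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper [1] studies classes of functions $0\le Q(x,\alpha)\le 1$ whose means fail to converge uniformly to expectations under a distribution $P$. It shows that if the asymptotic $\varepsilon$-entropy per symbol is $\ln\varepsilon+\eta$, then the class has a corridor $\psi_0\le\psi_1$ with

$$\int(\psi_1-\psi_0)\,dP\ \ge\ \varepsilon(e^\eta-1).$$

On almost every sample, functions of the class approach the two boundaries of this corridor in any prescribed order. A countable class whose corridors are all degenerate has uniform convergence.

We ask whether this description is stable. If all corridors of a class are thin, is the class close to one with uniform convergence? Can its functions be enclosed between nearby members of such a class?

Both answers are negative, to the greatest possible extent. Let $P$ be non-atomic, let $\gamma=1/(2D)$ for a positive integer $D$, and let $k$ be a power of two. We construct a countable class with the following properties.

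1. In each of its corridors $\psi_1-\psi_0\le\gamma$ almost everywhere, and $P\{\psi_1>\psi_0\}\le 1/k$.
2. Its uniform distance from every class with uniform convergence is at least $1/2$. Enclosing its functions between members of such a class requires mean width 1.
3. For $0\le\theta\le1$, its least uniform distance from a class whose corridors satisfy $\psi_1-\psi_0\le\theta\gamma$ is exactly $(1-\theta)/2$.

So no class with uniform convergence approximates it better than the constant $1/2$, or encloses it better than the constants 0 and 1.

We also show what remains true. A countable class whose corridors satisfy $\psi_1-\psi_0\le\gamma$ lies within distance $\gamma$ of classes whose corridors have arbitrarily small mean thickness. The example shows that this distance is best possible, and that it can jump from $\gamma$ to $1/2$ when "arbitrarily small" is replaced by "zero".

## Introduction

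Fix a probability space $(X,P)$. A *class* is a non-empty family $\mathcal Q=\{Q_\alpha=Q(\cdot,\alpha):\alpha\in\Lambda\}$ of measurable functions with values in $[0,1]$. For an iid sequence $x_1,x_2,\dots$ we write

$$Pf=\int f\,dP,\qquad P_lf=\frac1l\sum_{i\le l}f(x_i),$$

and $P_I$ denotes $P$ conditioned on a set $I$. A class is *Glivenko–Cantelli* (GC) if $\sup_\alpha|P_lQ_\alpha-PQ_\alpha|\to0$ in outer probability.

The *trace* of the class on a sample is the set of vectors $(Q_\alpha(x_1),\dots,Q_\alpha(x_l))$. Let $V$ be the volume of the union of the coordinate cubes of edge $\varepsilon$ centred at these vectors. The asymptotic entropy per symbol is $C(\varepsilon)=\lim E\ln V/l$.

A *corridor* of $\mathcal Q$ is a pair of measurable functions $0\le\psi_0\le\psi_1\le1$ with the following property. For every $n$, almost every $(x_1,\dots,x_n)$, every $\omega\in\{0,1\}^n$ and every $\delta>0$, some $\alpha$ satisfies

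$$|Q_\alpha(x_i)-\psi_{\omega_i}(x_i)|<\delta\qquad(i=1,\dots,n).$$

Taking suprema over all corridors, we define the *thickness* and the *height* of the class:

$$W(\mathcal Q)=\sup P(\psi_1-\psi_0),\qquad h(\mathcal Q)=\sup\ \operatorname{ess\,sup}(\psi_1-\psi_0).$$

Neither increases on passing to a subclass. The main theorem of [1] reads $W\ge e^{C(\varepsilon)}-\varepsilon$.

We measure how well a class $\mathcal G$ approximates or encloses $\mathcal Q$ by

$$\rho(\mathcal Q,\mathcal G)=\sup_\alpha\ \inf_{g\in\mathcal G}\ \operatorname{ess\,sup}|Q_\alpha-g|,$$

$$\tau(\mathcal Q,\mathcal G)=\sup_\alpha\ \inf\{P(g_1-g_0):\ g_0,g_1\in\mathcal G,\ \ g_0\le Q_\alpha\le g_1\text{ a.e.}\},$$

where $\inf\emptyset=\infty$. Constant functions always give $\rho\le1/2$ and $\tau\le1$.

The entropy criterion for uniform convergence is due to Vapnik and Chervonenkis [2]. The corridor theorem of [1] is also treated in [3], and its version for events in [4]. Talagrand [5] characterized GC classes by a related shattering condition. These results locate an obstruction inside a class that is not GC. A bound on $\rho$ in terms of $h$, or on $\tau$ in terms of $W$, would improve them to a description of the whole class as a GC class plus a perturbation of the size of its corridors.

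Under a distribution-free hypothesis such a description exists. Extending work of Adams and Nobel, van Handel [6, Theorem 1.6] proved that a separable class with finite shattering dimension at gap $\gamma$ is enclosed by a finite class $\mathcal G$, with $\tau$ at most any prescribed number above $\gamma$. Under a hypothesis of the same kind, every trace is covered by $\exp O(\ln^2l)$ cubes of any fixed edge above $\gamma$ [7]. On almost every sample our example needs even fewer cubes, and yet it admits no non-trivial enclosure.

The closest negative results known to us concern partial concept classes. Alon, Hanneke, Holzman and Moran [8] found one of VC dimension 1 whose total extensions all have infinite VC dimension. Bourneuf, Kiladjian and Thomassé [9] obtained this with Littlestone dimension 1. Those examples live on countable spaces, where every class is GC, so they do not decide our question. In spirit, our result resembles the theorem of Astala and Tylli [10] that two natural measures of weak non-compactness are not equivalent.

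The example is built from unions of many small cells, a standard source of non-GC classes. We place the cells in several regions at once. Within each region they form an iid sample, so a GC class must treat them as representative of that region. Across regions they are strongly dependent, so an actual sample meets the cells of only one region. Repeating this inside the cells $D$ times produces a height $D\gamma$ that every approximating class must follow. A sample sees only one step $\gamma$ of it vary freely.

## Corridors covering a sample

**Assertion 1.** *Let $P_l$ and $P'_l$ correspond to two independent samples. If $\mathcal Q$ has a corridor with $P(\psi_1-\psi_0)=w$, then with probability 1*

$$\liminf_{l\to\infty}\ \sup_\alpha\,(P_lQ_\alpha-P'_lQ_\alpha)\ge w .$$

*A GC class has $W=h=0$.*

Prescribe the upper boundary on the first sample and the lower boundary on the second. Outside a null set, the supremum is at least $P_l\psi_1-P'_l\psi_0$, which tends to $w$. For a GC class the supremum tends to zero in outer probability, so $w=0$. ∎

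For a pair $\psi=(\psi_0,\psi_1)$ and a function $f$ put

$$d_\psi(f)=(\psi_0-f)_++(f-\psi_1)_+ .$$

When $\psi_0\le\psi_1$, this is the distance from $f(x)$ to $[\psi_0(x),\psi_1(x)]$. The next theorem shows that corridors do describe the whole class, provided the corridor assigned to a function may depend on the sample. The proof uses the standard compactness method of Young measures.

**Theorem 1.** *Let $\mathcal Q$ be countable and $\delta>0$. There is a finite set $\Psi$ of corridors of $\mathcal Q$ such that, with probability 1, for all sufficiently large $l$,*

$$\forall\alpha\ \ \exists\psi\in\Psi:\qquad P\,d_\psi(Q_\alpha)+P_l\,d_\psi(Q_\alpha)<\delta. \tag{1}$$

Number the parameters $1,2,\dots$. Passing to the image of $P$ under $x\mapsto(Q_\alpha(x))_\alpha$, we may assume that $X=[0,1]^\Lambda$. Then $X$ is compact and metrizable, and all $Q_\alpha$ are continuous. Corridors on this space pull back to corridors on the original one.

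For $x^n\in X^n$ and $z^n\in[0,1]^n$ put

$$\Delta_{n,r}(x^n,z^n)=\min_{\alpha\le r}\max_{i\le n}|Q_\alpha(x_i)-z_i|,\qquad \Delta_n=\lim_{r\to\infty}\Delta_{n,r}.$$

The functions $\Delta_{n,r}$ are continuous and decrease in $r$. They and their limit are 1-Lipschitz in $z^n$. By Dini's theorem, the bounded measurable functions

$$e_{n,r}(x^n)=\sup_{z^n}(\Delta_{n,r}-\Delta_n)$$

decrease to zero as $r\to\infty$.

Let $M$ be the set of probability measures $\nu$ on $X\times[0,1]$ that have first marginal $P$ and satisfy $\nu^n\Delta_n=0$ for all $n$.

**Lemma 1.** *Let $\nu_t\to\nu$ weakly, with $\nu_t^n\Delta_n=0$ for all $n,t$. Suppose that the first marginals $p_t$ converge weakly to $P$ and that $p_t^ne_{n,r}\to P^ne_{n,r}$ for all $n,r$. Then $\nu\in M$.*

The first marginal of $\nu$ is $P$, and

$$\nu^n\Delta_n\le\nu^n\Delta_{n,r}=\lim_t\nu_t^n\Delta_{n,r}\le\lim_tp_t^ne_{n,r}=P^ne_{n,r}.$$

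Letting $r\to\infty$ proves the lemma. In particular $M$ is closed, hence compact.

Each $\nu\in M$ gives a corridor. Let $\nu_x$ be the conditional distribution of $z$ given $x$, and let $\psi_0(x)$ and $\psi_1(x)$ be the least and greatest points of its support. For almost every $x^n$, the continuous function $\Delta_n(x^n,\cdot)$ vanishes almost everywhere for $\nu_{x_1}\times\dots\times\nu_{x_n}$. It therefore vanishes on the product of the supports, which is the corridor property.

Choose continuous $\varphi_0,\varphi_1$ with $P(|\varphi_0-\psi_0|+|\varphi_1-\psi_1|)<\delta/4$. Then

$$U_\nu=\Big\{\mu:\ \int\big[(\varphi_0(x)-z)_++(z-\varphi_1(x))_+\big]\,d\mu<\delta/4\Big\}$$

is an open neighbourhood of $\nu$. Cover $M$ by finitely many such neighbourhoods. Let $U$ be their union and $\Psi$ the corresponding set of corridors.

Put $p_l=(P+P_l)/2$, and let $\nu_{l,\alpha}$ be the image of $p_l$ under $x\mapsto(x,Q_\alpha(x))$. Clearly $\nu_{l,\alpha}^n\Delta_n=0$. With probability 1 the measures $p_l$ satisfy the hypotheses of Lemma 1. Indeed, $p_l^ne_{n,r}$ is an average of $2^n$ V-statistics with bounded kernels, and each tends to $P^ne_{n,r}$ by Hoeffding's strong law for U-statistics.

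So every limit point of a sequence $\nu_{l,\alpha_l}$, $l\to\infty$, belongs to $M$. By compactness, for large $l$ all the measures $\nu_{l,\alpha}$ belong to $U$. If $\nu_{l,\alpha}\in U_\nu$, then

$$p_l\,d_\psi(Q_\alpha)\le p_l\,d_\varphi(Q_\alpha)+p_l(|\varphi_0-\psi_0|+|\varphi_1-\psi_1|).$$

The first term is below $\delta/4$. For large $l$ the second is also below $\delta/4$, for each of the finitely many pairs. This gives (1). ∎

**Corollary 1.** *Let $\mathcal Q$ be countable, let $P(I)>0$, and let $y_1,y_2,\dots$ be iid with distribution $P_I$. Then*

$$\limsup_{n\to\infty}\ E\sup_\alpha\Big|\frac1n\sum_{i\le n}Q_\alpha(y_i)-P_IQ_\alpha\Big|\ \le\ \min\Big(h(\mathcal Q),\frac{W(\mathcal Q)}{P(I)}\Big).$$

From (1) we have

$$P_l(1_IQ_\alpha)-P(1_IQ_\alpha)\le P_l(1_I\psi_1)-P(1_I\psi_0)+\delta,$$

and the same with $P$ and $P_l$ exchanged. Since $\Psi$ is finite and $\delta$ is arbitrary, almost surely

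$$\limsup_l\ \sup_\alpha|P_l(1_IQ_\alpha)-P(1_IQ_\alpha)|\le\min(hP(I),W).$$

The sample points that fall in $I$ form an iid sequence with distribution $P_I$, and their proportion tends to $P(I)$. Divide by this proportion and apply Fatou's lemma. ∎

For $I=X$ the corollary bounds the limiting uniform deviation by $W$. Together with Assertion 1, it recovers the fact that a countable class is GC exactly when $W=0$.

**Theorem 2.** *For every countable class $\mathcal Q$ and every $\eta>0$ there is a class $\mathcal G$ with*

$$\rho(\mathcal Q,\mathcal G)\le h(\mathcal Q),\qquad W(\mathcal G)\le\eta.$$

Put $h=h(\mathcal Q)$ and $\delta=\eta/6$, and take $\Psi$ from Theorem 1. Choose a finite partition of $X$ into sets of positive probability whose averaging operator $T$ satisfies $P|T\psi_i-\psi_i|\le\delta$ for all boundaries of corridors in $\Psi$. Almost surely $P_l(Tf)\to Pf$ uniformly over $0\le f\le1$.

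Put $u_\alpha=TQ_\alpha$. Let $g_\alpha(x)$ be the point of $[Q_\alpha(x)-h,\,Q_\alpha(x)+h]$ nearest to $u_\alpha(x)$. It lies in $[0,1]$, and $\mathcal G=\{g_\alpha\}$ satisfies $\rho(\mathcal Q,\mathcal G)\le h$.

For every $\psi\in\Psi$ we have $\psi_1-\psi_0\le h$ almost everywhere, and therefore

$$\begin{aligned}|g_\alpha-u_\alpha|&=(|Q_\alpha-u_\alpha|-h)_+\le d_\psi(Q_\alpha)+d_\psi(u_\alpha)\\&\le d_\psi(Q_\alpha)+Td_\psi(Q_\alpha)+|T\psi_0-\psi_0|+|T\psi_1-\psi_1|.\end{aligned}$$

Choosing $\psi$ by (1), we get $\limsup_l\sup_\alpha P_l|g_\alpha-u_\alpha|\le3\delta$ almost surely. Also $\sup_\alpha|P_lu_\alpha-P'_lu_\alpha|\to0$. Assertion 1 now gives $W(\mathcal G)\le6\delta$. ∎

**Note 1.** The class $\{u_\alpha\}$ is GC, and the same estimates give

$$\limsup_l\ \sup_\alpha P_l|Q_\alpha-u_\alpha|\le W(\mathcal Q)+3\delta .$$

So approximation in the mean by a GC class is always possible. The obstruction found below concerns uniform approximation and enclosure.

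## Coupled refinements

From now on $P$ is non-atomic, so $X$ carries independent fair binary digits $\xi_1(x),\xi_2(x),\dots$. A *cell* of depth $d$ is a set obtained by fixing the first $d$ digits. These digits form its *address*. A *list* $L=(I_1,\dots,I_p)$, $p\ge2$, is a sequence of cells of one depth $d$, with repetitions allowed.

Let $n\ge2$ and $N=pn$, and fix a word length $b$. An *$n$-refinement* of $L$ is a list of $N$ cells $J_{s,i}$ ($s\le p$, $i\le n$) formed as follows.

- Assign a binary word of length $b$ to every unordered pair $\{(s,i),(t,j)\}$ with $s\ne t$.
- The address of $J_{s,i}$ is the address of $I_s$ followed by the $(p-1)n$ words of the pairs containing $(s,i)$, in lexicographic order of $(t,j)$.

We call $J_{s,1},\dots,J_{s,n}$ the *children* of the entry $I_s$. The refinement is *proper* if its $N$ cells are distinct, and hence disjoint.

**Assertion 2.** *Let the words be independent and uniform.*

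1. *For each fixed $s$, the children of $I_s$ are independent and uniform among the subcells of $I_s$ of depth $d+(p-1)nb$.*
2. *The refinement is proper with probability at least $1-N^22^{-b}$.*

*Moreover, there is a symmetric set $R\subset X^2$, depending only on $d,p,n,b$, such that $P^2(R)\le N^22^{-b}$ and:*

3. *For every choice of the words, $(x,y)\in R$ whenever $x$ and $y$ lie in children of different entries, or in one and the same child.*

No word is used by two children of the same entry. This gives 1.

Two different indices share at most one word, while each uses at least two. So one address contains a word that is independent of the whole other address. The two addresses therefore coincide with probability at most $2^{-b}$. This gives 2.

For a point $x$, consider the $(p-1)n$ consecutive blocks of $b$ digits that follow position $d$. Let $R$ consist of the pairs $(x,y)$ for which some block of $x$ equals some block of $y$. Then $P^2(R)\le N^22^{-b}$. Points in children of different entries share the word assigned to that pair of children. Points in the same child share all their blocks. This gives 3. ∎

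## Existence of a class with thin corridors

Fix an integer $D\ge1$, a power of two $k$, and any positive sequence $a(l)\to\infty$. Put $\gamma=1/(2D)$.

Choose non-decreasing integers $m(l)\to\infty$ with $3m(l)\le\min(a(l),\sqrt l)$. Let $l_N$ be the largest $l$ with $m(l)<N$, or 1 if there is none. A refinement with $N$ cells will always use a word length $b(N)$ so large that

$$N^22^{-b(N)}\le4^{-N}l_N^{-2}. \tag{2}$$

Let $X_1,\dots,X_k$ be the cells of depth $\log_2k$. The initial list $L_0$ contains each of them twice, once with the sign $+$ and once with the sign $-$. Children inherit the sign of their parent.

A parameter is a chain

$$\alpha=(L_0,L_1,\dots,L_D),$$

in which each $L_j$, $j\ge1$, is a proper $n_j$-refinement of $L_{j-1}$ for some $n_j\ge2$. There are countably many chains, and by (2) and Assertion 2 they exist for every choice of the $n_j$.

For $j\ge1$ let $q_j(x)=\pm1$ be the sign of the cell of $L_j$ that contains $x$, and let $q_j(x)=0$ if there is no such cell. Define

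$$Q(x,\alpha)=\frac12+\gamma\sum_{j=1}^Dq_j(x).$$

Denote this class by $\mathcal Q^*$. Its values are among the $2D+1$ multiples of $\gamma$ in $[0,1]$. For $j\ge1$ the cells of $L_j$ are disjoint, and children lie inside their parents. Hence

$$Q_\alpha\ge\tfrac12+j\gamma\ \text{ on the positive cells of }L_j,\qquad Q_\alpha\le\tfrac12-j\gamma\ \text{ on its negative cells.} \tag{3}$$

**Theorem 3.** *With probability 1, for all large $l$, the trace of $\mathcal Q^*$ is covered by at most $l^{a(l)}$ closed cubes of edge $\gamma$. Every corridor of $\mathcal Q^*$ satisfies*

$$\psi_1-\psi_0\le\gamma\ \text{ a.e.},\qquad P\{\psi_1>\psi_0\}\le1/k .$$

*For every $\varepsilon>0$,*

$$C(\varepsilon)\le\ln\varepsilon+\frac1k\ln\big(1+\min(1,\gamma/\varepsilon)\big).$$

For a given sample, call $B_1\times\dots\times B_l$ a *box* if each $B_i$ is a single number or a pair of numbers differing by $\gamma$, and all the points $x_i$ for which $B_i$ is a pair lie in one set $X_s$.

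**Lemma 2.** *With probability 1, for all large $l$, the trace of $\mathcal Q^*$ is covered by at most $l^{3m(l)}$ boxes.*

Let $N_j$ be the length of $L_j$. The lengths at least double at each step. The sequence $N_0,\dots,N_j$ determines the depths and signs of all entries of $L_0,\dots,L_j$. It also determines the set $R$ of Assertion 2 for the $j$-th step.

At most $2^N$ such sequences end in $N$. Let $R_N$ be the union of the corresponding sets $R$. By (2), the probability that two of the first $l_N$ sample points form a pair in $R_N$ is at most $2^{-N}$. By the Borel–Cantelli lemma, this happens for only finitely many $N$.

Since $N>m(l)$ implies $l\le l_N$, almost surely for all large $l$,

$$\text{no two of }x_1,\dots,x_l\text{ form a pair in any }R_N\text{ with }N>m(l). \tag{4}$$

Fix such an $l$ with $m=m(l)\ge2k$, and fix a chain $\alpha$. Let $j$ be the last index with $N_j\le m$.

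If $j<D$, apply (4) and part 3 of Assertion 2 to the step from $L_j$ to $L_{j+1}$. All sample points covered by $L_{j+1}$ lie in children of a single entry $I$ of $L_j$, and each cell of $L_{j+1}$ contains at most one sample point.

If $j+2\le D$, apply the same reasoning to the next step. All sample points covered by $L_{j+2}$ lie inside a single cell of $L_{j+1}$, so there is at most one of them. Later lists cover no further points.

Consequently, at all sample points except at most one,

$$Q_\alpha=\tfrac12+\gamma(q_1+\dots+q_j)+\sigma\gamma\,1_A ,$$

where $\sigma$ is the sign of $I$ and $A\subset I$. For $j=D$ this holds with $A$ empty and $I$ any entry of $L_D$. Since $I$ lies in one $X_s$, the vector of $Q_\alpha$ belongs to a box specified by the following data.

- The lengths $N_1,\dots,N_j$. There are at most $2^m$ choices.
- For each of the at most $2m$ entries of $L_1,\dots,L_j$, the sample points it contains. Distinct cells of a given depth are disjoint, so there are at most $l+1$ choices per entry.
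- The entry $I$. There are at most $m$ choices.
- The exceptional point and the value at it, taking $x_1$ if there is no exception. There are at most $l(2D+1)$ choices.

The product $2^m(l+1)^{2m}\,m\,l\,(2D+1)$ is at most $l^{3m}$ for large $l$, because $m\to\infty$. This proves the lemma.

Each box lies in a cube of edge $\gamma$, which gives the first claim of the theorem. Note also that $l^{3m(l)}=2^{o(l)}$, and that each box has at most $t_l$ two-valued coordinates, where almost surely

$$t_l=\max_s\#\{i\le l:x_i\in X_s\}=l/k+o(l).$$

Let $\psi$ be a corridor. The trace is finite, so for almost every sample it contains all the vectors $(\psi_{\omega_i}(x_i))_{i\le l}$. Two of these vectors that differ by more than $\gamma$ in some coordinate cannot share a box, and each box has at most $2^{t_l}$ elements. Thus

$$2^{\#\{i:\ \psi_1(x_i)-\psi_0(x_i)>\gamma\}}\le2^{o(l)},\qquad 2^{\#\{i:\ \psi_1(x_i)>\psi_0(x_i)\}}\le2^{l/k+o(l)} .$$

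The law of large numbers gives the two claims about corridors.

Finally,

$$V\le l^{3m(l)}\,\varepsilon^l\,\big(1+\min(1,\gamma/\varepsilon)\big)^{t_l}.$$

Since $l^{-1}\ln V$ is bounded, Fatou's lemma gives the bound on $C(\varepsilon)$. ∎

By Corollary 1, the expected uniform deviation of means from expectations over $\mathcal Q^*$ is asymptotically at most $\gamma/k$.

## Non-existence of a close class

**Theorem 4.** *Let $P$ be non-atomic and let $\mathcal Q^*$ be the class constructed above. For every class $\mathcal G$, countable or not,*

$$\min\big(2\rho(\mathcal Q^*,\mathcal G),\ \tau(\mathcal Q^*,\mathcal G)\big)\ \ge\ \max\Big(1-\frac{h(\mathcal G)}{\gamma},\ \ 2\gamma-2k\,W(\mathcal G)\Big). \tag{5}$$

*In particular, $\rho(\mathcal Q^*,\mathcal G)\ge1/2$ and $\tau(\mathcal Q^*,\mathcal G)\ge1$ for every GC class $\mathcal G$.*

For a chain $\alpha$, let $\mu_j^+$ and $\mu_j^-$ be the averages of the distributions $P_I$ over the positive and the negative entries $I$ of $L_j$, respectively. They are absolutely continuous with respect to $P$, and $\mu_0^+=\mu_0^-=P$. For a signed measure write $\|\mu\|=\sup_{g\in\mathcal G}|\mu g|$, and put

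$$S_j=\|\mu_j^+-\mu_{j-1}^+\|+\|\mu_j^--\mu_{j-1}^-\| .$$

**Lemma 3.** *For every class $\mathcal G$ and every $\delta>0$ there is a chain $\alpha$ with*

$$S_j\le2h(\mathcal G)+\delta\quad(j=1,\dots,D),\qquad S_1\le2k\,W(\mathcal G)+\delta .$$

There are countably many cells, so the vectors $(P_Ig)_I$, $g\in\mathcal G$, form a separable set in the product topology. Replace $\mathcal G$ by a countable subclass whose vectors are dense in this set. This changes no $S_j$ and increases neither $h$ nor $W$. We may therefore assume that $\mathcal G$ is countable.

Suppose that $L_{j-1}=(I_1,\dots,I_p)$ has been chosen. Its cells have equal probabilities. Put

$$c=\min\big(h(\mathcal G),\,W(\mathcal G)/P(I_1)\big).$$

Take a random $n$-refinement. Given the refinement, draw independent points $y_{s,i}$ with distributions $P_{J_{s,i}}$. By part 1 of Assertion 2, for each fixed $s$ the points $y_{s,1},\dots,y_{s,n}$ are iid with distribution $P_{I_s}$. This holds whatever the word length is.

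Jensen's inequality and Corollary 1 give, as $n\to\infty$,

$$E\Big\|\frac1n\sum_iP_{J_{s,i}}-P_{I_s}\Big\|\le E\sup_{g\in\mathcal G}\Big|\frac1n\sum_ig(y_{s,i})-P_{I_s}g\Big|\le c+o(1).$$

Average this over the positive entries, and separately over the negative entries. The triangle inequality gives $ES_j\le2c+o(1)$. No independence between different entries is needed here.

By (2), the refinement is proper with probability at least $1-4^{-pn}$. Since $S_j\ge0$, its conditional expectation given properness is also at most $2c+o(1)$. So for large $n$ some proper refinement has $S_j\le2c+\delta$, and we take it as $L_j$. At the first step $P(I_1)=1/k$. This proves the lemma.

Take the chain $\alpha$ of Lemma 3. Suppose that $g_0,g_1\in\mathcal G$ and $r\ge0$ satisfy

$$g_0-r\le Q_\alpha\le g_1+r\quad\text{a.e.}$$

By (3), for $j=1,\dots,D$,

$$\mu_j^+g_1\ge\tfrac12+j\gamma-r,\qquad \mu_j^-g_0\le\tfrac12-j\gamma+r .$$

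Since $\|\mu_j^+-P\|+\|\mu_j^--P\|\le S_1+\dots+S_j$, it follows that

$$P(g_1-g_0)+2r\ \ge\ 2j\gamma-(S_1+\dots+S_j).$$

For $j=D$ the right side is at least $1-h(\mathcal G)/\gamma-D\delta$. For $j=1$ it is at least $2\gamma-2kW(\mathcal G)-\delta$.

The case $g_0=g_1$ bounds $2\rho$, and the case $r=0$ bounds $\tau$. Letting $\delta\to0$ gives (5). The last claim of the theorem follows from Assertion 1. ∎

Taking $\mathcal G=\mathcal Q^*$ in (5) and comparing with Theorem 3, we obtain the exact values

$$h(\mathcal Q^*)=\gamma,\qquad W(\mathcal Q^*)=\gamma/k .$$

**Corollary 2.** *For $0\le\theta\le1$,*

$$\min_{h(\mathcal G)\le\theta\gamma}\rho(\mathcal Q^*,\mathcal G)=\frac{1-\theta}2,\qquad \min_{h(\mathcal G)\le\theta\gamma}\tau(\mathcal Q^*,\mathcal G)=1-\theta .$$

The lower bounds are (5). The first is attained by the functions $\theta Q_\alpha+(1-\theta)/2$.

The second is attained by the class consisting of all the functions $\theta Q_\alpha$ and $\theta Q_\alpha+1-\theta$. Its trace is finite and is covered by twice the number of boxes in Lemma 2, each contracted by the factor $\theta$. The counting argument of Theorem 3 therefore bounds its height by $\theta\gamma$. ∎

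Contraction towards the constant $1/2$ is available for every class of height $\gamma$. So no class of that height is harder to approximate than $\mathcal Q^*$, for any $\theta$.

**Corollary 3.** *Let $r(\eta)=\inf\{\rho(\mathcal Q^*,\mathcal G):W(\mathcal G)\le\eta\}$. Then*

$$\gamma-k\eta\le r(\eta)\le\gamma\quad(\eta>0),\qquad r(0)=\tfrac12 .$$

This combines Theorems 2 and 4, since $W(\mathcal G)=0$ implies $h(\mathcal G)=0$. ∎

Thus the factor 1 in front of $h(\mathcal Q)$ in Theorem 2 cannot be lowered. For $\eta=0$, no bound below $1/2$ holds, however small a positive height is assumed.

**Corollary 4.** *Let $P$ be non-atomic and $k$ a power of two. There is a countable class of events $A_\alpha$, each of probability at most $4^{-2k}$, that almost surely induces at most $2^{l/k+o(l)}$ subsets of a sample of length $l$, and that has the following property. For every GC class of events and every $\delta>0$, some $A_\alpha$ is contained in no event of that class with probability below $1-\delta$.*

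Take $D=1$ and $A_\alpha=\{Q_\alpha=1\}$. By (2),

$$P(A_\alpha)\le N_12^{-b(N_1)}\le4^{-2k}.$$

Lemma 2 bounds the number of induced subsets. Apply Lemma 3 to the indicators of the GC class. For the resulting $\alpha$, any event $G\supset A_\alpha$ of that class has $\mu_1^+(G)=1$, and hence $P(G)\ge1-\delta$. ∎

So the almost surely shattered event of [4], whose probability equals the entropy per symbol, also has no enclosing counterpart.

**Note 2.** In Theorem 1 the corridor cannot be chosen as a function of $\alpha$ alone. Suppose it could be for $\mathcal Q^*$, and put $d_\alpha=d_{\psi(\alpha)}(Q_\alpha)$. Let $\mathcal G$ consist of all the $d_\alpha$ and the finitely many boundaries in $\Psi$. By (1) and Assertion 1, $W(\mathcal G)\le\delta$.

Lemma 3 then gives a chain $\alpha$ with $S_1\le(2k+1)\delta$. For $\psi=\psi(\alpha)$, integrate $Q_\alpha\le\psi_1+d_\alpha$ against $\mu_1^+$, and $Q_\alpha\ge\psi_0-d_\alpha$ against $\mu_1^-$. Using (3), we get

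$$P(\psi_1-\psi_0)\ge2\gamma-2\delta-2S_1\ge2\gamma-(4k+4)\delta .$$

For small $\delta$ this exceeds $W(\mathcal Q^*)=\gamma/k$, which is impossible.
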